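# A Short Proof of Exact Recovery for Compressed Robust PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main theorem of Pan, Feng, Chen and Yang, on recovering a low-rank matrix from compressed and grossly corrupted data. Its proof invokes the compressive principal component pursuit theorem, which rests on several constructions of dual certificates. We give a self-contained proof with no certificate. One elementary inequality for sums of absolute values is applied twice, to the corruptions and to the measurements. The proof saves a logarithm in both the rank and the number of measurements, and it allows corruptions of arbitrary sign. The phrase "asymptotic solution" in the original statement needs a correction. We prove the theorem for the optimum of the algorithm's objective as the penalties become exact, and we show that it is false for the online iterates with fixed parameters.**

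## I. Introduction

Robust principal component analysis (RPCA) separates a matrix $X_0=L_0+E_0\in\mathbb R^{d\times T}$ into a low-rank part and a sparse part. In its compressed form, only the orthogonal projection $Y=\mathcal P_QX_0$ onto a subspace $Q$ is observed. The natural convex program is

$$\min_{L,E}\ F(L,E)=\|L\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad \mathcal P_Q(L+E)=Y. \tag{1}$$

Pan et al. [9] introduced an online algorithm, OCRPCA, for a factorized and penalized version of (1). Their main result [9, Theorem 2] says that its asymptotic solution is $L_0$ with high probability. They identify that solution with a batch optimum, and then cite Wright et al. [14, Theorem 2.1] for the recovery.

The proof behind this citation has two layers. Candès et al. [1] treat uncompressed data. They build a dual certificate from Gross's golfing scheme [5] and a Neumann series, using concentration inequalities for random operators. Wright et al. then move this certificate into $Q$ by a further iteration and correct the remaining error by a perturbation argument. Later work on the first layer, such as [7], also uses golfing. We know of no earlier proof that avoids these constructions.

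This paper replaces both layers by a direct estimate of the objective. We measure a perturbation of $(L_0,E_0)$ in one deterministic norm $N$, and show that every feasible perturbation raises $F$ by at least $\lambda N/4$. Apart from a short lemma proved below, the probabilistic tools are scalar tail bounds and a net of the sphere.

The lemma is classical in substance. It combines symmetrization by an independent copy [12] with the contraction principle [6, Theorem 4.12]. Using these tools for Gaussian measurements is familiar [10], as is showing that a random subspace avoids all descent directions [2]. Contraction has also given error bounds for robust nuclear-norm estimators [3]. Closest to our treatment of the corruptions is the work of Gong, Lai and Ma [4]. They use generic chaining to bound the $\ell_1$ mass that a matrix tangent to the low-rank manifold puts on a random support, for ranks up to about $\sqrt T$. Our contribution is the norm $N$ and the two splittings (5) and (6), which let the classical tools prove the whole theorem.

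## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The matrix $K_\Omega$ agrees with $K$ on a set of entries $\Omega$ and vanishes elsewhere. Logarithms are natural.

Let $L_0=U_0\Sigma V_0^\top$ be a reduced singular value decomposition, of rank $r\ge1$.

**Definition 1** ($\mu$-incoherence [14]). *The matrix $L_0$ is $\mu$-incoherent if the rows of $U_0$ have squared length at most $\mu r/d$, the rows of $V_0$ have squared length at most $\mu r/T$, and $\|U_0V_0^\top\|_\infty\le\sqrt{\mu r/(dT)}$.*

We use the complementary orthogonal projections

$$M^\perp=(I-U_0U_0^\top)M(I-V_0V_0^\top),\qquad \mathcal PM=M-M^\perp .$$

### B. Online Compressed Robust PCA

With compression operator $\mathcal P_Q$, the objective of OCRPCA [9, Eq. (3)] is

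$$\begin{aligned}J(U,V,E,X)={}&\tfrac12\|Y-\mathcal P_QX\|_F^2+\tfrac{\lambda_1}2\big(\|U\|_F^2+\|V\|_F^2\big)+\lambda_2\|E\|_1\\&+\tfrac\nu2\|X-UV^\top-E\|_F^2+\tfrac{\lambda_3}2\|X\|_F^2 .\end{aligned}$$

Here $U\in\mathbb R^{d\times r}$, $V\in\mathbb R^{T\times r}$, and all four parameters are positive. We write $\nu$ for the penalty parameter because $\mu$ already denotes incoherence. The function $J$ is continuous and coercive, so it has global minimizers.

The argument of [9] takes the asymptotic solution to be a global minimizer of $J$, and then treats it as a solution of (1). The second step requires a limit in the parameters, which we make explicit.

**Definition 2** (asymptotic solution). *Take any sequence of parameters with*

$$\lambda_2=\lambda\lambda_1,\qquad\lambda_1\to0,\qquad\lambda_1/\nu\to0,\qquad\lambda_3/\lambda_1\to0,$$

*and any corresponding global minimizers of $J$. An asymptotic solution with parameter $\lambda$ is a limit point of the matrices $UV^\top$.*

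We do not claim that the online iteration computes these minimizers. Section IV shows that the printed theorem is false if it is read as a statement about that iteration.

### C. Performance Guarantees

**Theorem 1** (convergence guarantee). *If $(L_0,E_0)$ is the only solution of (1), then $(UV^\top,E)\to(L_0,E_0)$ along every sequence in Definition 2.*

**Theorem 2** (main result). *There is an absolute constant $c_e>0$ with the following property. Let $d\ge\max(T,3)$, and let $L_0\ne0$ be $\mu$-incoherent of rank*

$$r\le\frac{T}{16\,\mu\log d}. \tag{2}$$

*Let $\Omega$ contain each entry independently with probability $\rho\le c_e$. Let $Q$ be a Haar-distributed subspace of $\mathbb R^{d\times T}$ of dimension*

$$q\ge2^{28}(\rho dT+dr)\log d. \tag{3}$$

*Set $\lambda=1/\sqrt d$. With probability at least $1-20d^{-9}$, the following holds for all $E_0$ supported in $\Omega$ simultaneously. The pair $(L_0,E_0)$ is the only solution of (1), and the asymptotic solution exists, is unique and equals $L_0$.*

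The hypotheses of [9, Theorem 2] and [14, Theorem 2.1] are stronger. They have $\log^2d$ in (2) and (3), and they require the signs of $E_0$ to be random and independent of $Q$. Their probability bound $1-Cd^{-9}$ follows with $C=2^9$, which also makes the case $d\le2$ trivial. We have not optimized the constants.

## III. Proof

There are four steps. (I) We compare a sum of absolute values with a linear sum. (II) We record three bounds for a random matrix. (III) We apply both to the corruptions and to the measurements. (IV) We estimate the objective and pass to the limit.

**Lemma 1.** *Let $\mathcal B$ be a nonempty compact subset of a Euclidean space. Let $\ell_1,\dots,\ell_n$ be independent random linear functionals, each distributed as its negative, and put $f=\sum_i|\ell_i|$. Suppose that a sign $s\in\{\pm1\}$ and a continuous function $m$ satisfy $\Pr\{s(f(z)-m(z))\le0\}\ge\frac12$ for each $z\in\mathcal B$. Then, for every $t$,*

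$$\Pr\Big\{\max_{\mathcal B}s(f-m)>2t\Big\}\le4\Pr\Big\{\max_{\mathcal B}\sum_i\ell_i>t\Big\}.$$

*Proof.* Let $f'=\sum_i|\ell_i'|$ be an independent copy of $f$, and let $\varepsilon_i$ be independent uniform signs. Condition on the $\ell_i$. If $s(f-m)>2t$ at some point, then with probability at least $\frac12$ we have $s(f-f')>2t$ at that point. Exchanging $\ell_i$ and $\ell_i'$ preserves the joint law, so

$$\begin{aligned}\Pr\{\max s(f-m)>2t\}&\le2\Pr\Big\{\max\sum_i\varepsilon_i(|\ell_i|-|\ell_i'|)>2t\Big\}\\&\le4\Pr\Big\{\max\sum_i\varepsilon_i|\ell_i|>t\Big\}.\end{aligned}$$

It remains to remove the absolute values. For fixed continuous $g$ and $\ell$, consider the two numbers $\max(g+\ell)$ and $\max(g-\ell)$. The larger equals $\max(g+|\ell|)$, and the smaller is at least $\max(g-|\ell|)$. Hence, for a uniform sign $\varepsilon$,

$$\Pr\{\max(g+\varepsilon|\ell|)>t\}\le\Pr\{\max(g+\varepsilon\ell)>t\}.$$

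Apply this to each $\varepsilon_i$ in turn, conditioning on everything else. The resulting sum $\sum_i\varepsilon_i\ell_i$ has the law of $\sum_i\ell_i$. □

**Lemma 2.** *Let $M\in\mathbb R^{d\times T}$ have independent entries with $\mathbb Ee^{\theta M_{ij}}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. Each of the following bounds fails with probability at most $d^{-9}$:*

$$\|M\|\le8\sigma\sqrt d,\qquad\|\mathcal PM\|_\infty\le5\sigma,\qquad\|M^\perp\|_\infty\le5\sigma\sqrt{\log d}.$$

*Proof.* For a fixed matrix $B$, Chernoff's bound gives $\Pr\{\langle M,B\rangle>u\sigma\|B\|_F\}\le e^{-u^2/2}$ for $u>0$.

The unit spheres of $\mathbb R^d$ and $\mathbb R^T$ have $\frac14$-nets of size at most $9^d$, and $\|M\|\le2\max x^\top My$ over these nets [13, Sections 4.2 and 4.4]. Taking $u=4\sqrt d$, the first bound fails with probability at most $81^de^{-8d}\le e^{-3.6d}\le d^{-9}$.

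Let $\Delta_{ij}$ be a matrix unit, and let $\alpha_i$ and $\beta_j$ be the squared row lengths of $U_0$ and $V_0$. Then $\|\Delta_{ij}^\perp\|_F^2=(1-\alpha_i)(1-\beta_j)\le1$, and so by (2),

$$\|\mathcal P\Delta_{ij}\|_F^2\le\alpha_i+\beta_j\le2\mu r/T\le1/\log d .$$

Take $u=5\sqrt{\log d}$, with $B=\pm\mathcal P\Delta_{ij}$ for the second bound and $B=\pm\Delta_{ij}^\perp$ for the third. Each fails with probability at most $2d^2d^{-25/2}\le d^{-9}$. □

We now define the norm. Put $k=\rho dT+dr$ and $b=64\sqrt k$. For a perturbation $(H,K)$ of $(L_0,E_0)$, write $D=H+K$ and

$$N(H,K)=\sqrt d\,\|H^\perp\|_*+\|K\|_1+b\|D\|_F. \tag{4}$$

This vanishes only when $H=K=0$, so its unit ball $\mathcal B$ is compact. The ball depends on neither $\Omega$ nor $Q$.

**Lemma 3** (corruptions). *With probability at least $1-12d^{-9}$, every pair $(H,K)$ satisfies $\|K_\Omega\|_1\le N(H,K)/8$.*

*Proof.* Set $\sigma=2^{-8}$ and $c_e=e^{-1/\sigma^2}$. Let $S$ have independent uniform signs on $\Omega$ and zeros elsewhere. These signs are auxiliary and unrelated to $E_0$. Since $\rho\le c_e\le n!\,\sigma^{2n}$ and $(2n)!\ge2^n(n!)^2$ for all $n\ge1$,

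$$\mathbb Ee^{\theta S_{ij}}=1+\rho\sum_{n\ge1}\frac{\theta^{2n}}{(2n)!}\le e^{\sigma^2\theta^2/2}.$$

Also $\mathbb Ee^{|\Omega|}\le e^{2\rho dT}$, so $\Pr\{|\Omega|>4k\}\le e^{-4d}\le d^{-9}$. Together with Lemma 2, this gives

$$\|\mathcal PS\|_\infty\le\tfrac1{32},\qquad\|S\|\le\tfrac{\sqrt d}{32},\qquad\|S\|_F\le2\sqrt k=\tfrac b{32}$$

outside an event of probability $3d^{-9}$. When these bounds hold, every pair satisfies

$$\langle S,K\rangle=\langle\mathcal PS,K\rangle-\langle S,H^\perp\rangle+\langle S,D^\perp\rangle\le\tfrac1{32}N(H,K). \tag{5}$$

Use the functionals $\ell_{ij}(H,K)=S_{ij}K_{ij}$ in Lemma 1. Their sum is $\langle S,K\rangle$, and $f=\|K_\Omega\|_1$. At each point of $\mathcal B$ we have $\mathbb Ef\le\rho\le\frac1{32}$, so $\Pr\{f\le\frac1{16}\}\ge\frac12$ by Markov's inequality. Lemma 1 with $s=1$, $m=\frac1{16}$ and $t=\frac1{32}$ gives $f\le\frac18$ on $\mathcal B$ with the stated probability. Homogeneity extends the bound to all pairs. □

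**Lemma 4** (measurements). *With probability at least $1-8d^{-9}$, every pair $(H,K)$ with $\mathcal P_QD=0$ satisfies $b\|D\|_F\le N(H,K)/4$.*

*Proof.* Realize $Q$ as the span of independent standard Gaussian matrices $G_1,\dots,G_q$. Then $G=q^{-1/2}\sum_iG_i$ is also standard Gaussian, and

$$\|\mathcal PG\|_F^2\le\|U_0^\top G\|_F^2+\|GV_0\|_F^2\le2r\|G\|^2 .$$

By Lemma 2, outside an event of probability $2d^{-9}$ we have $\|G\|\le8\sqrt d$ and $\|G^\perp\|_\infty\le5\sqrt{\log d}$, and hence $\|\mathcal PG\|_F\le b$. Every pair then satisfies

$$\langle G,D\rangle=\langle\mathcal PG,D\rangle+\langle G,H^\perp\rangle+\langle G^\perp,K\rangle\le8\sqrt{\log d}\;N(H,K). \tag{6}$$

Use the functionals $\ell_i(H,K)=\langle G_i,D\rangle$ in Lemma 1. Their sum is $\sqrt q\,\langle G,D\rangle$. At a fixed point, the independent events $|\ell_i|\ge\frac12\|D\|_F$ each have probability above $\frac12$. So with probability at least $\frac12$, at least half of them occur, and then $f\ge\frac q4\|D\|_F$.

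Take $s=-1$, $m=\frac q4\|D\|_F$ and $t=8\sqrt{q\log d}$. With the stated probability,

$$\tfrac q4\|D\|_F\le\sum_i|\langle G_i,D\rangle|+16\sqrt{q\log d}\qquad\text{on }\mathcal B .$$

If $\mathcal P_QD=0$, the sum vanishes, and (3) gives $b\|D\|_F\le2^{12}\sqrt{k\log d/q}\le\frac14$. Homogeneity finishes the proof. □

*Proof of Theorem 2.* Lemmas 3 and 4 hold together with probability at least $1-20d^{-9}$. On this event, let $E_0$ be supported in $\Omega$, and let $(L_0+H,E_0+K)$ be feasible for (1). Thus $\mathcal P_QD=0$.

Take a reduced singular value decomposition $H^\perp=U_1\Sigma_1V_1^\top$. Since $U_0^\top U_1=0$ and $V_0^\top V_1=0$, the matrix $U_0V_0^\top+U_1V_1^\top$ has spectral norm one. Pairing it with $L_0+H$ gives

$$\begin{aligned}\|L_0+H\|_*-\|L_0\|_*&\ge\|H^\perp\|_*+\langle U_0V_0^\top,D-K\rangle\\&\ge\|H^\perp\|_*-\sqrt r\,\|D\|_F-\frac{\|K\|_1}{4\sqrt d},\end{aligned}$$

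where incoherence and (2) give $\|U_0V_0^\top\|_\infty\le1/(4\sqrt d)$. The triangle inequality gives

$$\|E_0+K\|_1-\|E_0\|_1\ge\|K\|_1-2\|K_\Omega\|_1 .$$

Multiply the first estimate by $\sqrt d$ and add the second. Using $\sqrt{dr}\le b/4$ and then the two lemmas, we obtain

$$\begin{aligned}\sqrt d\,\big[F(L_0+H,E_0+K)-F(L_0,E_0)\big]&\ge\tfrac34N(H,K)-b\|D\|_F-2\|K_\Omega\|_1\\&\ge\tfrac14N(H,K).\end{aligned}$$

The right side is positive unless $H=K=0$. So $(L_0,E_0)$ is the only solution of (1). The claim about the asymptotic solution now follows from Theorem 1. □

*Proof of Theorem 1.* We use $\|UV^\top\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$, which is an equality for $U=U_0\Sigma^{1/2}$ and $V=V_0\Sigma^{1/2}$ [11]. Compare a global minimizer of $J$ with the point $(U_0\Sigma^{1/2},V_0\Sigma^{1/2},E_0,X_0)$, and divide by $\lambda_1$. With $L=UV^\top$, this gives

$$F(L,E)+\frac{\|Y-\mathcal P_QX\|_F^2}{2\lambda_1}+\frac{\nu\|X-L-E\|_F^2}{2\lambda_1}\le F(L_0,E_0)+\frac{\lambda_3}{2\lambda_1}\|X_0\|_F^2 .$$

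The right side tends to $F(L_0,E_0)$. Therefore $(L,E)$ stays bounded and both residuals tend to zero. Every limit point of $(L,E)$ is feasible for (1) and has value at most $F(L_0,E_0)$, so it equals $(L_0,E_0)$. □

## IV. Counterexamples

The proof is complete. This section explains why the statement in [9] needs Definition 2.

Algorithm 1 of [9] compresses every column by the same operator. The corresponding $Q$ consists of all matrices whose columns lie in a fixed subspace of $\mathbb R^d$. For $T\ge2$, a dimension count shows that a Haar subspace with $0<q<dT$ almost surely does not have this form. The algorithm and the random model therefore meet only when $Q$ is the whole space. In that case the iterates are biased.

**Proposition 1.** *Whatever its constants, [9, Theorem 2] is false for the iterates of Algorithm 1 of [9] with fixed positive parameters.*

*Proof.* Let $d=T$, let $L_0$ be the all-ones matrix, let $\rho=d^{-3}$, and let $Q$ be the whole space. Then $r=\mu=1$, and all hypotheses hold for large $d$. With probability at least $1-1/d$ we have $E_0=0$, so every sample is the all-ones vector $\mathbf 1$.

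Given its current basis $U$, the algorithm reconstructs the sample as $Uv$, where $(v,e,x)$ minimizes

$$\tfrac12\|\mathbf 1-x\|_2^2+\tfrac{\lambda_1}2\|v\|_2^2+\lambda_2\|e\|_1+\tfrac\nu2\|x-Uv-e\|_2^2+\tfrac{\lambda_3}2\|x\|_2^2 .$$

(The threshold printed in [9] amounts to doubling $\lambda_2$, which does not affect the argument.) With $w=\nu(x-Uv-e)$, the optimality conditions are

$$w=\mathbf 1-(1+\lambda_3)x,\qquad w\in\lambda_2\partial\|e\|_1,\qquad U^\top w=\lambda_1v .$$

Suppose that every entry of $Uv$ is at least $a=1/(1+\lambda_3)$. If some $w_i>0$, then $e_i\ge0$, so $x_i>a$, and the first condition gives $w_i<0$. Thus $w\le0$ entrywise. It follows that $\lambda_1\|v\|_2^2=\langle w,Uv\rangle\le0$, so $Uv=0$, a contradiction.

Hence $\|Uv-\mathbf 1\|_\infty>1-a>0$ at every step, however often the data are revisited. Comparison with the zero point gives $\lambda_1\|v\|_2^2\le d$. So if the bases converge, replacing them by their limit leaves an asymptotic error of at least $1-a$. □

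The proof of [9, Theorem 7] also argues that a stationary point of $J$ with $U$ of full rank is a global minimizer. It uses the bound $\nu\|X-UV^\top-E\|\le\lambda_1$, in its Eq. (19), without deriving it. Conditions of this kind are known tests for global optimality [8], but full rank cannot replace them.

**Proposition 2.** *A stationary point of $J$ with full-rank factors need not be a global minimizer.*

*Proof.* Take $Q=\mathbb R^{2\times2}$, $Y=\operatorname{diag}(6,5)$, $r=1$, $\lambda_1=\lambda_3=\nu=1$ and $\lambda_2=2$. Let $U=V=(0,1)^\top$, $E=0$ and $X=2I$. The residual $\Lambda=X-UV^\top-E=\operatorname{diag}(2,1)$ satisfies

$$\Lambda V=U,\qquad\Lambda^\top U=V,\qquad\|\Lambda\|_\infty\le\lambda_2,\qquad2X+\Lambda=Y .$$

So this point is stationary, and its value is $J=20$. The point $U=V=(1,0)^\top$, $E=0$, $X=\operatorname{diag}(7/3,5/3)$ has the smaller value $59/3$. □

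## V. Conclusion

Exact recovery in compressed RPCA follows from two applications of one elementary lemma on the unit ball of the norm (4). This proves the recovery theorem behind [9] with one logarithm fewer in each hypothesis and with arbitrary corruption signs. It also proves the main result of [9] for the limiting optimum of the OCRPCA objective. The same statement for the online iterates with fixed parameters is false, so an exact guarantee for a streaming method would require changing the algorithm.
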